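\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\F{\mathbf{F}_{\pm}}
\def\Q{\mathbf{Q}_{\pm}}
\def\PP{\mathrm{P}}
\def\U{\mathrm{U}_d}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\ep{\varepsilon}
\def\vt{\vartheta}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\Large A sharp condition for the boundary continuity of center-outward
distribution functions in non-convex domains}\\[0.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
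Del Barrio and Gonz\'alez-Sanz proved that, under two-sided density bounds, the
center-outward distribution function $\F$ of a probability $\PP$ on $\R^d$ is
continuous in the interior of a possibly non-convex support. We find the exact
lower bound on the mass of small balls that carries continuity across the
boundary. Suppose that $\PP$ has a locally bounded density and that balls of
radius $r$ centered in its support have mass at least $c\,\theta(r)r^d$, with
$\theta$ nondecreasing. If
$\int_0^1(\theta\log(e/\theta))^{1-1/d}\,dr/r=\infty$, then $\F$ is continuous
at every point of $\R^d$ outside the median set. If $d\ge3$ and the integral is
finite, this fails even for the uniform law on a bounded connected domain. For
laws with two-sided density bounds and an interior median, the same integral
decides the Glivenko--Cantelli theorem on all of $\R^d$.
\end{abstract}

\section{Introduction}

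The center-outward distribution function $\F$ of a probability $\PP$ on $\R^d$
is the gradient of a convex function that transports $\PP$ to the spherical
uniform law $\U$ on the unit ball. It was introduced in \cite{CGHH,HBCM} as the
basis of a theory of multivariate ranks, signs and quantiles. McCann's theorem
\cite{Mc} defines it only almost everywhere, and at the remaining points it may
be multivalued. These points are exactly its discontinuities. They matter in
statistics because continuous estimators cannot converge uniformly near them.

Figalli \cite{Fi} proved continuity for densities locally bounded away from
$0$ and $\infty$ on all of $\R^d$, and convex supports were studied in
\cite{BGH}. Del Barrio and Gonz\'alez-Sanz \cite{BG} removed convexity. With
$\X=\operatorname{int}(\supp\PP)$, their hypothesis is the following.

\medskip\noindent\emph{Assumption \textbf{A}: $\PP$ has a density which, on
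each bounded subset of $\X$, lies between two positive constants.}\medskip

\noindent The first assertion of their main theorem \cite[Theorem 2.1]{BG}
states that $\F$ is then continuous on $\X$. They leave open what happens on
$\partial\X$ and beyond, so their Glivenko--Cantelli theorem for non-convex
supports is limited to compact subsets of $\X$. Since then, Wang and Li
\cite{WL} have clarified the behavior at the median. They show that the median
set is a point if the density is bounded above and below around it. They also
show that, for $d\ge4$, the median can lie on the boundary of a convex support,
with $\F$ multivalued there.

For transport between densities bounded above and below, boundary regularity
goes back to Caffarelli \cite{Ca92b}, who treated convex domains. It has been
extended to convex sources with finitely many convex holes \cite{AC}, to small
perturbations of convex domains \cite{CLW}, and to some non-convex planar
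sources \cite{MR,HL}. Each of these results prescribes the shape of the
boundary. We prescribe only the mass of small balls. Throughout,
$\theta:(0,1]\to(0,1]$ is nondecreasing.

\medskip\noindent\emph{Assumption \textbf{B}: $\PP$ has a locally bounded
density, and for every $R>0$ there is $c_R>0$ such that
\[
\PP(x+r\B)\ge c_R\,\theta(r)\,r^d\qquad
\text{for all } x\in\supp\PP\cap R\B,\quad 0<r\le1 .
\]}
The relevant quantity turns out to be
\begin{equation}\label{integral}
I_\theta(r)=\int_r^1\Big(\theta(s)\log\frac{e}{\theta(s)}\Big)^{1-\frac1d}
\,\frac{ds}{s}.
\end{equation}
Our main result, Theorem~\ref{main}, says the following.
\begin{enumerate}
\item If $I_\theta(0)=\infty$, Assumption \textbf{B} makes $\F$ continuous
everywhere outside the median set.
\item Between any two quantile contours, $\F$ then has the modulus of
continuity $C\exp(-cI_\theta(r))$.
\item If $I_\theta(0)<\infty$ and $d\ge3$, continuity can fail under
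Assumptions \textbf{A} and \textbf{B} together, even when the median is
interior.
\end{enumerate}
For $\theta(r)=(\log(e/r))^{-\beta}$ and $d\ge3$, for instance, continuity is
guaranteed if and only if $\beta\le d/(d-1)$.

Section~\ref{sec:main} states and discusses the theorem.
Section~\ref{sec:cons} derives a Glivenko--Cantelli theorem and a
characterization of weak convergence, both uniform on $\R^d$. The theorem is
proved in Section~\ref{sec:proof}.

\subsection{Definition of the center-outward distribution function}

Let $d\ge2$ and let $\B$ be the open unit ball. The law $\U$ has density
proportional to $|y|^{1-d}$ on $\B$. Let $\PP$ be absolutely continuous. By
\cite{Mc} there is a unique convex function $\psi$ on $\B$ with $\psi(0)=0$
whose gradient pushes $\U$ forward to $\PP$. We extend it by its radial limits
to the sphere and by $+\infty$ outside $\bar\B$. Its conjugate
\[
\varphi(x)=\sup_{y\in\B}\big(\langle x,y\rangle-\psi(y)\big),\qquad x\in\R^d,
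\]
is convex, nonnegative and $1$-Lipschitz, and $\nabla\varphi$ pushes $\PP$
forward to $\U$. We set $\F=\partial\varphi$ and $\Q=\partial\psi$. These
set-valued maps are inverse to each other, and $\F$ is continuous wherever it
is single-valued. The \emph{median set} is the compact convex set
\[
K=\Q(0)=\{\varphi=0\}.
\]
We use the transport condition in two ways. First,
$\U(\partial\varphi(A))\ge\PP(A)$ for open or compact $A$. Second,
$\PP(A)\ge\U(E)$ if $\nabla\psi(y)\in A$ for almost every $y\in E$.

\subsection{Notation}

We write $|A|$ for Lebesgue measure and $d_H$ for Hausdorff distance. A convex
body is a compact convex set with nonempty interior. For a convex body $T$ we
put
\[
\|z\|_T=\max_{y,y'\in T}\langle z,y-y'\rangle .
\]
The letters $c,C$ denote positive constants that may change from line to line,
and $X\asymp Y$ means $cY\le X\le CY$. Note that $\U(E)\ge c|E|$ for
$E\subset\bar\B$.

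\section{Continuity across the boundary of the support}\label{sec:main}

\begin{Theorem}\label{main}
Let $d\ge2$ and let $\theta:(0,1]\to(0,1]$ be nondecreasing.
\begin{enumerate}
\item Suppose that $I_\theta(0)=\infty$ and that $\PP$ satisfies Assumption
\textbf{B}. Then $\F$ is single-valued and continuous on $\R^d\setminus K$. If
in addition Assumption \textbf{A} holds and $K\subset\X$, then $\F$ is
continuous on all of $\R^d$.
\item Suppose again that $I_\theta(0)=\infty$ and that Assumption \textbf{B}
holds. For each compact set $\mathcal C\subset\{x\notin K:|\F(x)|<1\}$ there
are $c,C>0$ such that
\[
|\F(x)-\F(x')|\le C\exp\big(-c\,I_\theta(|x-x'|)\big),
\qquad x,x'\in\mathcal C,\quad 0<|x-x'|\le1 .
\]
\item Suppose that $d\ge3$ and $I_\theta(0)<\infty$. Then there is a bounded
connected open set $\X$ whose uniform law satisfies Assumptions \textbf{A} and
\textbf{B} and $K\subset\X$, but the restriction of $\F$ to $\X$ has no limit
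at some point of $\partial\X$.
\end{enumerate}
\end{Theorem}

For a density bounded above and below on a bounded domain $\X$, Assumption
\textbf{B} is the geometric condition $|\X\cap(x+r\B)|\ge c\,\theta(r)r^d$ for
$x\in\X$. It holds with $\theta=1$ for Lipschitz domains, John domains and
finite unions of convex domains, and then the second assertion is a H\"older
estimate. The theorem also admits cusps at which $\X$ has Lebesgue density
zero. An example, with $\theta(r)=1/\log(e/r)$, is
\[
\X=\big\{x\in(-\tfrac12,\tfrac12)^d:\ x_1>0,\ |x_d|<x_1/\log(1/x_1)\big\}.
\]
Assumption \textbf{B} does not require a pointwise lower bound on the density.

The median set cannot be included in the first assertion when $d\ge4$, because
the examples of \cite[Theorem 1.4]{WL} satisfy Assumption \textbf{B} with
$\theta=1$. The restriction $d\ge3$ in the third assertion is also needed. In
the plane a locally bounded density already gives continuity, by a theorem of
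Alexandrov (see \cite{FL}). We do not settle continuity at a median outside
$\X$ when $d=3$. Note also that the criterion is exact for the class of laws
defined by $\theta$. An individual law with a thinner support may still have a
continuous $\F$.

Here is an informal explanation of \eqref{integral}. A discontinuity of $\F$ is
a segment on which $\psi$ is affine. A tube of radius $\rho$ around the segment
has mass $\rho^{d-1}$, and $\Q$ sends it into a slab of thickness $\rho$.
Assumption \textbf{B} forces as much mass again within distance
$r=\rho/\theta$. The ranks of this extra mass must lie past the ends of the
tube, in a cap of some length $\ep$ and of radius $\ep r$. Hence
$\ep\gtrsim\theta^{1-1/d}$, and the lengths obtained at different scales must
have a finite sum. The logarithm appears because, at most scales, the slab is
thinner by a factor $\log(1/\theta)$.

The proof uses sections and John's lemma as in Caffarelli's theory
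\cite{Ca92a}. Lemma~\ref{escape} is a substitute for the engulfing property of
sections (see \cite{CG}), which is not available here. We obtain it by moving
the slope of the sections as the scale grows. The example in the third
assertion has a singularity like those of Pogorelov and of Caffarelli
\cite{Ca93}, although we prescribe the domain instead of the potential. The
only regularity result we quote is the continuity on $\X$ from \cite{BG}, and
it is used only at the points of $K$.

\section{Consequences}\label{sec:cons}

\subsection{Glivenko--Cantelli theorem}

Let $\PP_m$ be the empirical law of $m$ independent observations from $\PP$. As
in \cite{HBCM,BG}, an empirical center-outward distribution function is a map
$\hat{\mathbf F}^m_\pm=\nabla\varphi_m$, where $\varphi_m$ is convex,
differentiable and $1$-Lipschitz on $\R^d$, which sends $\PP_m$ to a discrete
law. These discrete laws are required to converge weakly to $\U$.

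\begin{Corollary}\label{GC}
Let $I_\theta(0)=\infty$ and let $\PP$ satisfy Assumption \textbf{B}. Almost
surely, $\hat{\mathbf F}^m_\pm\to\F$ uniformly on every closed set disjoint
from $K$. If also Assumption \textbf{A} holds and $K\subset\X$, then
\begin{equation}\label{GCeq}
\sup_{x\in\R^d}|\hat{\mathbf F}^m_\pm(x)-\F(x)|\longrightarrow0\qquad a.s.
\end{equation}
For $d\ge3$, \eqref{GCeq} holds for all laws satisfying \textbf{A}, \textbf{B}
and $K\subset\X$ if and only if $I_\theta(0)=\infty$.
\end{Corollary}

The convergence follows from Theorems~\ref{main} and~\ref{weak}, since
$\PP_m\to\PP$ weakly almost surely. For the converse, maps that are continuous
on $\R^d$ cannot converge uniformly on $\X$ to the map in the third assertion
of Theorem~\ref{main}.

\subsection{Characterization of weak convergence}

The passage from continuity to uniform convergence follows the known lines of
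\cite{HBCM,Se,BG}. We include the short proof.

\begin{Theorem}\label{weak}
Let $\F$ be single-valued on a closed set $\mathcal C$. Let $\varphi_m$ be
convex and $1$-Lipschitz, and let $\pi_m$ be probabilities on the graphs of
$\partial\varphi_m$ whose marginals converge weakly to $\PP$ and $\U$. Then
\begin{equation}\label{unif}
\sup_{x\in\mathcal C}\ \sup_{y\in\partial\varphi_m(x)}|y-\F(x)|\longrightarrow0 .
\end{equation}
In particular, let $\PP$ satisfy \textbf{A}, \textbf{B} and $K\subset\X$, with
$I_\theta(0)=\infty$. Then absolutely continuous laws converge weakly to $\PP$
if and only if their center-outward distribution functions $\partial\varphi_m$
satisfy \eqref{unif} with $\mathcal C=\R^d$.
\end{Theorem}

\begin{proof}
Normalize $\varphi_m(0)=\varphi(0)$. Along subsequences,
$\varphi_m\to\tilde\varphi$ locally uniformly and $\pi_m$ converges to a
coupling of $\PP$ and $\U$ carried by the graph of $\partial\tilde\varphi$. So
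$\nabla\tilde\varphi^*$ pushes $\U$ to $\PP$, and $\tilde\varphi^*=+\infty$
outside $\bar\B$. Uniqueness of $\psi$ gives $\tilde\varphi=\varphi$.

Take $x_m\in\mathcal C$ and $y_m\in\partial\varphi_m(x_m)$, and pass to a
subsequence. If $x_m\to x$, both $y_m$ and $\F(x_m)$ tend to $\F(x)$. If
$|x_m|\to\infty$ and $x_m/|x_m|\to v$, convexity gives
$\liminf\langle y_m,v\rangle\ge(\varphi(tv)-\varphi(0))/t$ for every $t>0$.
This bound tends to $1$ as $t\to\infty$. Hence $y_m\to v$, and likewise
$\F(x_m)\to v$. This proves \eqref{unif}.

Conversely, \eqref{unif} on $\R^d$ gives $\varphi_m\to\varphi$ locally
uniformly. For almost every $y\in\B$ the function
$\varphi-\langle\cdot,y\rangle$ has the unique minimizer $\nabla\psi(y)$, so
the minimizers $\nabla\varphi_m^*(y)$ of $\varphi_m-\langle\cdot,y\rangle$
converge to it. Weak convergence follows.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

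In this section $n=d-1$. We first recall some facts on a convex body $T$; see
\cite{Sch}. Their constants depend only on $d$. By John's lemma,
$y_1+\mathcal E\subset T\subset y_1+d\mathcal E$ for a point $y_1$, which we
call the center of $T$, and an ellipsoid $\mathcal E$ centered at $0$, with
semi-axes $l_1\ge\dots\ge l_d$. By Steiner's formula,
\[
|T+\rho\B|=\sum_{k=0}^dv_k(T)\rho^{d-k},
\]
where $v_0=|\B|$ and each $v_k$ is nondecreasing under inclusion.
\begin{itemize}
\item Comparison with boxes gives $v_k(T)\asymp l_1\cdots l_k$ and
$|T+\rho\B|\asymp\prod\max(l_k,\rho)$. It also gives, for every $y$,
\begin{equation}\label{box}
|T\cap(y+2\rho\B)|\le \frac{C\rho^d\,|T|}{|T+\rho\B|},\qquad
|\{z:\|z\|_T\le1\}|\le\frac{C}{|T|}.
\end{equation}
\item If $T'$ lies in a translate of $MT$, its semi-axes are at most $dMl_k$.
Hence
\begin{equation}\label{growth}
|T'|/v_k(T')\le CM^{d-k}\,|T|/v_k(T).
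\end{equation}
\item For a unit vector $e$, the largest cross-section of $T$ orthogonal to $e$
has area between $|T|/\|e\|_T$ and $d|T|/\|e\|_T$. Hence, for $Z\subset\R$ and
for convex bodies $T'\supset T$,
\begin{equation}\label{width}
|\{y\in T:\langle y,e\rangle\in Z\}|\le d\,|T|\,\frac{|Z|}{\|e\|_T},\qquad
\|e\|_{T'}\le d\,\frac{|T'|}{|T|}\,\|e\|_T .
\end{equation}
\end{itemize}
We shall measure the size of $T$ by
\[
\Phi(T)=\sum_{k=0}^d(\diam T)^{1-k\gamma}\,v_k(T)^\gamma,
\qquad \gamma=\frac1{4d^3}.
\]
Each term is nondecreasing under inclusion, and $\Phi(T)\asymp\diam T$.

\subsection{Sections}

For $x\in\R^d$ and $s\ge0$ define
\[
f_x(y)=\psi(y)+\varphi(x)-\langle x,y\rangle\ge0,\qquad
S(x,s)=\{f_x\le s\}.
\]
For $s>0$ the section $S(x,s)$ is a convex body in $\bar\B$, and we put
$q(x,s)=|S(x,s)|/s^n$. Also $S(x,0)=\partial\varphi(x)\ne\emptyset$. By
convexity, $S(x,Ms)$ lies in a translate of $MS(x,s)$ when $M\ge1$, and
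$s\mapsto\max_{S(x,s)}\langle\zeta,\cdot\rangle$ is concave for every $\zeta$.
The difference $f_{x'}-f_x$ is affine, with slope $x-x'$. If
$w\in\partial\varphi(x+\zeta)$, then
\begin{equation}\label{shift}
0\le f_{x+\zeta}(y)=f_x(y)-f_x(w)+\langle\zeta,w-y\rangle\qquad\text{for all }y.
\end{equation}
The first two assertions of the theorem come from the following estimate.

\begin{Proposition}\label{decay}
Let Assumption \textbf{B} hold and let $0<a<1/2$. There are $c,C>0$ such that,
if $\varphi(x_*)\ge2a$ and $\partial\varphi(x_*)$ contains a point $y_*$ with
$|y_*|\le1-a$, then
\[
\diam S(x_*,s)\le C\exp(-cI_\theta(s)),\qquad 0<s\le1 .
\]
\end{Proposition}

Fix such $x_*$ and $y_*$ until the end of Subsection~\ref{sec:chain}. Constants
may depend on $\PP$, $\theta$ and $a$, but not on $x_*$ or $y_*$. We record
three uniform bounds.
\begin{itemize}
\item[(U1)] There is $R$ such that $y_*\in S(x,1)$ implies $|x|<R$. Indeed,
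then $\langle x,y-y_*\rangle\le\psi(y)-\psi(y_*)+1$, and $\psi$ is bounded on
$(1-a/2)\bar\B$.
\item[(U2)] If $|x|<R$ and $s\le1$, then $S(x,s)$ contains a ball of radius
$cs$, because $f_x\le C$ on $\frac12\B$. Consequently
$q(x,s)\ge c\diam S(x,s)$.
\item[(U3)] If $|x|<R$ and $f_x(0)=\varphi(x)\ge a$, then $S(x,a/2)$ misses a
fixed ball around $0$. So $\U$ is comparable to Lebesgue measure on $S(x,a/2)$.
\end{itemize}
For $H>0$ define the closed convex set
\[
\M(x,H)=\{x':S(x,H)\subset S(x',10d^2H)\}.
\]

\begin{Lemma}\label{nbr}
Let $s\ge H$.
\begin{itemize}
\item[(i)] If $x'\in\M(x,H)$, then $\|x'-x\|_{S(x,s)}\le11d^2s$ and
$S(x,s)\subset S(x',22d^2s)$.
\item[(ii)] If $\|z\|_{S(x,H)}\le H/2$, then $S(x,s)\subset S(x+z,2s)$.
\item[(iii)] If $f_{x'}(y_1)\le6dH$ at the center $y_1$ of $S(x,H)$, then
$x'\in\M(x,H)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) On $S(x,H)$ the affine function $f_{x'}-f_x$ takes values in
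$[-H,10d^2H]$. Its oscillation on $S(x,s)$ is at most $s/H$ times its
oscillation on $S(x,H)$. Both claims follow.

(ii) Take $y_0\in S(x,0)$. Then
$|\langle z,y-y_0\rangle|\le\max(f_x(y),H)/2$. So the function
$g=f_x-\langle z,\cdot-y_0\rangle$ is at least $-H/2$ everywhere and at most
$3s/2$ on $S(x,s)$. Finally, $f_{x+z}=g-\min g$.

(iii) On $S(x,H)$ the affine function $\alpha=f_{x'}-f_x+H$ satisfies
$\alpha\ge f_{x'}\ge0$. By John's inclusions,
$\alpha\le(d+1)\alpha(y_1)\le(d+1)(6d+1)H\le10d^2H$ there.
\end{proof}

For $t\ge H$, we call $(x,H,t)$ \emph{$J$-stable} if
\[
|S(x',t)|\le J\,|S(x,t)|\qquad\text{for all }x'\in\M(x,H).
\]

\begin{Lemma}\label{escape}
Let $(x,H,t)$ be $J$-stable. There is $\Gamma=\Gamma(d,J)>1$ such that
$S(x',8t)\subset S(x,\Gamma t)$ for all $x'\in\M(x,H)$, and such that the
following holds whenever $w\in\partial\varphi(\M(x,H)+r\B)$ and $s=f_x(w)$.
\begin{itemize}
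\item[(i)] If $s\ge\Gamma t$, then $\dist(w,S(x,s/\Gamma))\ge t/r$.
\item[(ii)] If $s_*\ge t$ and $d_H(S(x,s_*),S(x,s_*/2))<s_*/(2\Gamma r)$, then
$s\le\Gamma s_*$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $x'\in\M(x,H)$. The section $S'=S(x',22d^2t)$ contains $S(x,t)$ and has
volume at most $C|S(x,t)|$. By \eqref{width} and Lemma~\ref{nbr}(i),
$\|x'-x\|_{S'}\le Ct$. The affine function $f_x-f_{x'}$ is at most $t$ on
$S(x,t)$, so it is at most $Cs'$ on $S(x',s')$ for every $s'\ge22d^2t$.
Together with Lemma~\ref{nbr}(i), this gives $C_0=C_0(d,J)\ge1$ with
\[
C_0^{-1}(f_x+t)\le f_{x'}+t\le C_0(f_x+t).
\]
The inclusion follows with $\Gamma=9C_0^2$. Now let
$w\in\partial\varphi(x'+\zeta)$ with $|\zeta|<r$, and suppose $s\ge\Gamma t$.
For $y\in S(x,s/\Gamma)$, \eqref{shift} gives
\[
\langle\zeta,w-y\rangle\ge f_{x'}(w)-f_{x'}(y)
\ge s/C_0-2C_0s/\Gamma\ge s/\Gamma .
\]
This proves (i). It also shows that the concave function
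$s'\mapsto\max_{S(x,s')}\langle\zeta,\cdot\rangle$ has mean slope at least
$1/\Gamma$ on $[s/\Gamma,s]$. If $s>\Gamma s_*$, the same holds on
$[s_*/2,s_*]$, which contradicts the hypothesis of (ii).
\end{proof}

Assumption \textbf{B} enters only through the next lemma.

\begin{Lemma}\label{amp}
Let $A\subset R\B$ be compact and $0<r\le1$. If $|A\cap(x'+2r\B)|\le V$ for all
$x'\in A$, then $\PP(A+r\B)\ge c\,\theta(r)\,r^d\,\PP(A)/V$.
\end{Lemma}

\begin{proof}
Take a maximal $2r$-separated subset of $A\cap\supp\PP$, with $k$ points. The
balls of radius $2r$ around them cover $A\cap\supp\PP$, so $\PP(A)\le CkV$. The
balls of radius $r$ are disjoint, so $\PP(A+r\B)\ge ck\,\theta(r)r^d$.
\end{proof}

\subsection{Stable sections must grow}

Set $b=8d^3$.

\begin{Lemma}\label{block}
Given $J\ge1$, there are $c>0$ and $L_*$ with the following property. Let
$L\ge L_*$, $\vt=2^{-bL}$, $\ell\ge25$, $h>0$ and
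\[
H=4^\ell h,\qquad t=8^\ell h\le t^*\le4^Lh .
\]
Suppose that $(x,H,t)$ is $J$-stable, $\varphi(x)\ge a$, $y_*\in S(x,h)$,
$h\le\vt^2\diam S(x,h)$ and $\theta(h)\ge\vt$. Then
\[
\delta:=\log\frac{\Phi(S(x,h/\vt))}{\Phi(S(x,h))}\ \ge\ c\,\vt^{n/d}
\min\Big\{2^L,\ \ell^{1+n/d}\Big(\frac{q(x,t)}{q(x,t^*)}\Big)^{1/d}\Big\}.
\]
\end{Lemma}

\begin{proof}
Constants may now depend on $J$ too, and $L_*$ is taken large in terms of them.
Note that $\ell\le L$. Write $f=f_x$, $T(s)=S(x,s)$, $q(s)=q(x,s)$ and
\[
T=T(h),\qquad T^+=T(h/\vt),\qquad D=\diam T\le2,\qquad \M=\M(x,H).
\]
Since $h/\vt\le2\vt$, (U1) and (U3) show that $\M\subset R\B$ and that $\U$ is
comparable to Lebesgue measure on $T^+$. Every $r\in[h,h/(\vt^2D)]$ satisfies
$r\le1$ and $\theta(r)\ge\vt$. We shall apply Lemma~\ref{amp} only with such
radii.

\medskip\noindent\emph{Step 1: preliminaries.}
We may assume $\delta\le2^L\vt^{n/d}$, a small number. Since each term of
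$\Phi$ is monotone,
\begin{equation}\label{close}
\diam T^+\le(1+C\delta)D,\qquad
v_k(T^+)^\gamma-v_k(T)^\gamma\le C\delta D^{k\gamma}.
\end{equation}
By \eqref{growth} with $k=1$,
\begin{equation}\label{qmon}
q(s')\le Cq(s)\qquad\text{for }h\le s\le s'\le h/\vt .
\end{equation}
Let $I\subset T$ be a segment of length $D$, with midpoint $\sigma$ and unit
direction $e$. We call the line through $I$ the axis. Let
$y_1+\mathcal E\subset T(H)\subset y_1+d\mathcal E$ be John's inclusions, and
put $E=y_1+\frac12\mathcal E$. We claim that
\begin{equation}\label{inner}
f_{x'}(y_1)\le5dH\qquad\text{if }x'\in\partial\psi(y),\quad
y\in(1-\mu)I+\mu E,\quad 4^{-\ell}\le\mu\le1 .
\end{equation}
Indeed, for $v\in\frac12\mathcal E$ we have
$\mu\langle x'-x,v\rangle\le f(y+\mu v)\le h+\mu H\le2\mu H$. As
$y-y_1\in d\mathcal E$, \eqref{shift} gives $f_{x'}(y_1)\le H+4dH$. Taking
$\mu=1$ and using Lemma~\ref{nbr}(iii), we get $\PP(\M)\ge c|T(H)|$.

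\medskip\noindent\emph{Step 2: $T^+$ lies within distance $\vt^2D$ of the axis.}
Suppose not. Then $v_2(T^+)\ge c\vt^2D^2$, and \eqref{close} gives
$v_2(T^+)\le2v_2(T)$. By \eqref{growth} with $k=2$,
\begin{equation}\label{slow}
|T(s)|\le C(s/H)^{d-2}|T(H)|\qquad\text{for }H\le s\le h/\vt .
\end{equation}
Put $\eta=2^L\vt^{n/d-2d\gamma}$, which is small, and
$N(\rho)=|T+\rho\B|/\rho^d=\sum_kv_k(T)\rho^{-k}$. For $\rho\ge\vt^2D$,
\eqref{close} gives
$(v_k(T^+)\rho^{-k})^\gamma\le(v_k(T)\rho^{-k})^\gamma+C\eta$, and hence
\[
(v_k(T^+)-v_k(T))\rho^{-k}\le C\eta\,(1+v_k(T)\rho^{-k}).
\]
Summing over $k$, we get
$|(T^++\rho\B)\setminus(T+\rho\B)|\le C\eta\rho^dN(\rho)$. Therefore every
$2\rho$-separated subset of
\[
G_\rho=\{w\in T^+:\dist(w,T)\ge2\rho\}
\]
has at most $C\eta N(\rho)$ points.

Fix $\rho$ by $N(\rho)=N_*:=4^{dL}/\vt$, and put $r=H/(2\rho)$. Then
$cD/N_*\le\rho\le1/2$, so $\rho\ge\vt^2D$ and $h\le r\le h/(\vt^2D)$. For
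$M\ge1$ we have $N(M\rho)\le|\B|+N_*/M$. Hence $G_{M\rho}$ is empty when $M$ is
a large constant times $\eta N_*$. For this $M$,
\[
d_H(T^+,T)\le2M\rho,\qquad 4^L\le M\le C2^{(2d+1)L}\vt^{-5/8}.
\]
So $s_*=3\Gamma MH$ satisfies $t\le s_*$ and $\Gamma s_*\le h/\vt$, and
Lemma~\ref{escape}(ii) shows that $W=\partial\varphi(\M+r\B)$ lies in
$T(\Gamma s_*)$.

If $x',x''\in\M$ and $|x''-x'|<2r$, then $\|x''-x'\|_{T+\rho\bar\B}\le CH$ by
Lemma~\ref{nbr}(i). By \eqref{box}, Lemma~\ref{amp} applies to $\M$ with
$V=Cr^d/N_*$. It gives $|W|\ge c4^{dL}|T(H)|$. Since
$|T(\Gamma t)|\le C2^{dL}|T(H)|$, we get $|W\setminus T(\Gamma t)|\ge|T(H)|$.

By Lemma~\ref{escape}(i), $W\setminus T(\Gamma t)\subset G_\rho$, and $G_\rho$
is covered by $C\eta N_*$ balls of radius $2\rho$. By \eqref{box}, each of them
meets $T(\Gamma s_*)$ in volume at most $C|T(\Gamma s_*)|/N_*$. With
\eqref{slow} we obtain
\[
1\le C\eta M^{d-2}\le C\eta^{d-1}N_*^{d-2}
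\le C2^{2d^2L}\vt^{1/(2d)}=C2^{-2d^2L}.
\]
This is false for large $L$, which completes Step 2.

\medskip\noindent\emph{Step 3: a set of large mass in a thin slab.}
Put
\[
\ep=\max\{\delta/\ell,\ \vt^{1-1/(2d)}\},\qquad \lambda(s)=\|e\|_{T(s)}.
\]
Then $\lambda(h)=D$, and the measure $d\lambda$ on $[h,h/\vt]$ has total mass
at most $C\ell\ep D$ by \eqref{close}.

For any $x'$, the affine function $f_{x'}-f+h$ lies between $f_{x'}$ and
$f_{x'}+h$ on $I$. In particular it is nonnegative there. So for $\xi$ in the
middle third of $I$,
\begin{equation}\label{harnack}
\max\Big\{\sup_If_{x'},\ D|\langle x'-x,e\rangle|\Big\}\le3(f_{x'}(\xi)+h).
\end{equation}
Let $\xi$ and $\chi$ be independent random points, uniform on the middle third
of $I$ and on $E$ respectively. For $4^{-\ell}\le\mu\le2^{-\ell}$ put
$Y_\mu=(1-\mu)\xi+\mu\chi$ and $X_\mu=\nabla\psi(Y_\mu)$. Since
$\diam E\le CD$, a given value of $Y_\mu$ confines $\xi$ to a segment of length
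$C\mu D$. So $Y_\mu$ has a density bounded by $C\mu^{-n}/|T(H)|$. Writing
$g(\mu)=f(Y_\mu)$ and $g(0)=f(\xi)$, we get from \eqref{shift}, almost surely
and for almost every $\mu$,
\[
f_{X_\mu}(\xi)=g(0)-g(\mu)+\mu g'(\mu)
=\mu^2\frac{d}{d\mu}\,\frac{g(\mu)-g(0)}{\mu}.
\]
The last quotient lies in $[-H,H]$. Together with \eqref{harnack}, this yields
\[
\int_{4^{-\ell}}^{2^{-\ell}}\frac{\mathbb E f_{X_\mu}(\sigma)+h}{\mu}\,
\frac{d\mu}{\mu}\le10H .
\]
With $s_\mu=\ep\mu H/(\ell\vt)$, Fubini's theorem also gives
\[
\int_{4^{-\ell}}^{2^{-\ell}}\int_h^{h/\vt}
\min\Big(\frac{s}{s_\mu},\frac{s_\mu}{s}\Big)^{1/2}d\lambda(s)\,
\frac{d\mu}{\mu}\le C\ell\ep D .
\]
The measure $d\mu/\mu$ has total mass $\ell\log2$. By Markov's inequality we
can fix one $\mu$ for which, with $\tau_0=90\mu H/\ell$, we have
$\mathbb Ef_{X_\mu}(\sigma)+h\le\tau_0/2$ and
\begin{equation}\label{incr}
\lambda(s)-\lambda(s/(2\Gamma))\le C\ep D
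\max\Big(\frac{s}{s_\mu},\frac{s_\mu}{s}\Big)^{1/2}
\qquad\text{for }2\Gamma h\le s\le h/\vt .
\end{equation}
For $j\ge0$ define $\tau_{j+1}=41d\,2^j\tau_j$ and
\[
A_j=\{x':\ f_{x'}(\sigma)\le\tau_j,\ \ f_{x'}(y_1)\le(5d+2-2^{1-j})H\}.
\]
These are compact subsets of $\M$, by Lemma~\ref{nbr}(iii). By \eqref{inner},
$X_\mu\in A_0$ with probability at least $1/2$. The density bound for $Y_\mu$
and \eqref{qmon} give
\begin{equation}\label{heavy}
\PP(A_0)\ge c\mu^n|T(H)|\ge c(\mu H)^nq(t).
\end{equation}

\medskip\noindent\emph{Step 4: choice of a set $A_j$ that controls its own
sections.}
By Lemma~\ref{escape}, $\partial\varphi(A_j)\subset T(\Gamma t)$. Since
$\mu H\ge h$, it follows that $\PP(A_j)\le C|T(t)|\le C8^{n\ell}\PP(A_0)$. Fix
a constant $p\ge4n+2$ so large that the last factor $C8^{n\ell}$ is at most
$2^{p\ell/4}$. Choose $j$ maximizing $\PP(A_j)\tau_j^{-p}$, and write $A=A_j$,
$\tau=\tau_j$ and $\nu=\tau/\tau_0$. Since $\nu\ge2^{j(j+1)/2}$,
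\begin{equation}\label{select}
\PP(A)\ge\nu^p\PP(A_0),\qquad \nu\le2^{\ell/4},\qquad
\PP(A_{j+1})\le(41d\,2^j)^p\PP(A)\le C\nu\PP(A).
\end{equation}
The number $\kappa=3\cdot2^j\tau/H$ is at most
$3\nu^2\tau_0/H\le270\cdot2^{-\ell/2}\le1/4$. In particular $\tau\le t$, so the
compact set $Z=\bigcup_{x'\in A}S(x',8\tau)$ lies in $T(\Gamma t)$. We claim
that
\begin{equation}\label{union}
\U(Z)\le C\nu\PP(A).
\end{equation}
Let $x'\in A$ and $w\in S(x',8\tau)$, and let
\[
w'=(\tfrac34-\kappa)\sigma+\tfrac14w+\kappa y_1,\qquad x''\in\partial\psi(w').
\]
The affine function $\alpha=f_{x''}-f_{x'}$ satisfies $\alpha(w')\le0$,
$\alpha(\sigma)\ge-\tau$, $\alpha(w)\ge-8\tau$ and $\alpha(y_1)\ge-6dH$.
Therefore
\[
\alpha(y_1)\le3\tau/\kappa=2^{-j}H,\qquad
\alpha(\sigma)\le4\tau+12d\kappa H\le\tau_{j+1}-\tau .
\]
Thus $x''\in A_{j+1}$. The points $w'$ fill a translate of $\frac14Z$ inside
$\bar\B$, so $|Z|\le C\PP(A_{j+1})$. This proves \eqref{union}.

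\medskip\noindent\emph{Step 5: the extra mass is sent past the ends.}
By \eqref{harnack}, $A$ lies in the slab $|\langle x'-x,e\rangle|\le6\tau/D$.
Let $r=C_1\nu\tau/(\vt D)$, with $C_1$ a large constant; then
$h\le r\le h/(\vt^2D)$. Put $W=\partial\varphi(A+r\B)$. Lemma~\ref{amp} with
$V=Cr^n\tau/D$ gives $\U(W)\ge cC_1\nu\PP(A)$. By \eqref{union} we can fix
$C_1$ so that
\begin{equation}\label{extra}
\U(W\setminus Z)\ge\PP(A).
\end{equation}
Let $s_*=C_2\nu^4s_\mu$, with $C_2$ a large constant. From
$\vt^{1-1/(2d)}\le\ep\le2^L\vt^{1/2}$ and $h\le\mu H\le2^\ell h$ we get
\[
\ell t^*\le s_\mu\le s_*,\qquad \Gamma s_*\le h/\vt .
\]
By Step 2 and \eqref{incr},
\[
d_H(T(s_*),T(s_*/2))\le C\sqrt{C_2}\,\nu^2\ep D+2\vt^2D,
\qquad\text{while}\qquad \frac{s_*}{r}=\frac{C_2\nu^2\ep D}{90C_1}.
\]
For large $C_2$, Lemma~\ref{escape}(ii) therefore gives
$W\subset T(\Gamma s_*)\subset T^+$.

Let $w\in W\setminus Z$, say $w\in\partial\varphi(x'+\zeta)$ with $x'\in A$ and
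$|\zeta|<r$. Then $f_{x'}(w)>8\tau$, whereas $f_{x'}\le6\tau$ on $I$. By
\eqref{shift}, $\dist(w,I)\ge\tau/r>2\vt^2D$. By Step 2, the projection of $w$
on the axis lies outside $I$. If moreover $f(w)>\Gamma t^*$, then
Lemma~\ref{escape}(i) shows in the same way that this projection lies outside
the projection of $T(f(w)/\Gamma)$.

We use the first fact where $f\le\Gamma t^*$. We use the second on the
remaining dyadic layers $s/2<f\le s$, where $s=2^{-i}\Gamma s_*>\Gamma t^*$ and
$i\ge0$. By \eqref{width}, \eqref{qmon} and \eqref{incr},
\[
|W\setminus Z|\le C\ell\ep\,q(t^*)(t^*)^n+C\ep\,q(t^*)\sum_s s^n
\max\Big(\frac{s}{s_\mu},\frac{s_\mu}{s}\Big)^{1/2}
\le C\ep\,q(t^*)\,s_\mu^n\,\nu^{4n+2}.
\]
On the other hand, \eqref{extra}, \eqref{select} and \eqref{heavy} give
$|W\setminus Z|\ge c\nu^p(\mu H)^nq(t)$. Since $p\ge4n+2$,
\[
\ep^d\ge c\,(\ell\vt)^n\,q(t)/q(t^*).
\]
By \eqref{qmon} the right side is at least $c\vt^n>\vt^{d-1/2}$. Hence
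$\ep=\delta/\ell$, and the lemma follows.
\end{proof}

\subsection{Proof of the first two assertions}\label{sec:chain}

\begin{proof}[Proof of Proposition~\ref{decay}]
We build an increasing chain of sections, starting at a small section of slope
$x_*$. The slope is changed whenever stability fails. A weight keeps the slopes
away from the median set.

Put $B=22d^2\,4^{100d}$. Choose $\beta$ with
$(1+1/(44d^2))^\beta\ge2^dB^{5d}$, and let $J=2^\beta B^{5d}$. Take $L_*$ from
Lemma~\ref{block}, enlarged to be an integer with
$L_*\ge\max(600d,2\log_2B)$.

\medskip\noindent\emph{The scales.}
Let $u_0=1$. For $j\ge0$, let $L_j$ be the least integer $L\ge L_*$ with
$2^{-bL}\le\theta(u_j)$, and set
\[
u_{j+1}=2^{-L_j}u_j,\qquad t_j=2^{-L_j/2}u_j,\qquad
\omega_j=L_j\,(L_j2^{-bL_j})^{n/d}.
\]
Then $L_j$ is nondecreasing and $\omega_j$ is nonincreasing. Since
$\theta(u_j)\le C2^{-bL_j}$ and $s\log(e/s)$ increases on $(0,1]$,
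\begin{equation}\label{sumint}
I_\theta(u_{j+1})-I_\theta(u_j)\le C\omega_j .
\end{equation}
Fix $m\ge1$ and let $D=\diam S(x_*,u_{m+1})$. Call $j\in\{1,\dots,m\}$
\emph{regular} if $j\ge4b$, $L_{j-4b}=L_{j+1}$ and $u_j\le D^2$. Define the
affine weights
\[
w_j(x)=\langle x,y_*\rangle-\psi(y_*)-2a+\frac{a}{j+1}.
\]
Note that $w_j(x)>0$ implies $\varphi(x)>a$.

\medskip\noindent\emph{The chain.}
Set $x_{m+1}=x_*$, so that $w_m(x_{m+1})\ge a/(m+1)$. For $j=m,\dots,1$ we
construct $x_j$ from $x_{j+1}$, keeping $w_j(x_j)>0$. Write $L=L_j$. A state is
a triple $(x,h,\ell)$, with $H=4^\ell h$ and $t=8^\ell h$. We start from
$(x_{j+1},u_{j+1},L/6)$, for which $t=t_j$. A \emph{move} is available if there
is $x'\in\M(x,H)$ with $w_j(x')>0$ and
\[
w_j(x')^\beta|S(x',t)|\ge B^{5d}\,w_j(x)^\beta|S(x,t)| .
\]
The move replaces $x$ by $x'$ and $h$ by $10d^2H$. If $\ell\ge100d$, we change
$\ell$ so that $t$ stays fixed; the new value is at least $\ell/4$. If
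$\ell<100d$, we keep $\ell$, and $t$ grows by a factor at most $B$. If $j$ is
not regular, we make no moves. If $j$ is regular, we make moves until none is
available or $\lfloor L/(2\log_2B)\rfloor$ have been made. Let $k$ be the
number of moves and $(x_j,h,\ell)$ the final state.

Each move enlarges $S(x,h)$. We have $B^k\le2^{L/2}$,
$t_j\le t\le B^kt_j\le u_j$ and $\ell\ge\max(25,4^{-k}L/6)$. Put
$S_j=S(x_j,u_j)$. Applying Lemma~\ref{nbr}(i) at each move, we obtain
\begin{equation}\label{nest}
y_*\in S_{j+1}\subset S(x_j,h)\subset S_j,\qquad
S(x_{j+1},s)\subset S(x_j,2^{L/2}s)\quad\text{for }s\ge t_j .
\end{equation}
Define $\Pi_j=w_j(x_{j+1})^\beta q(x_{j+1},t_j)$ for $0\le j\le m$, and
$\Delta_j=\log(\Pi_j/\Pi_{j-1})$. Each move multiplies $w_j(x)^\beta q(x,t)$ by
at least $B^{4d}$. Also $w_{j-1}\ge w_j$ and $t\le t_{j-1}\le2^Lt$. Hence, for
every $j$,
\begin{equation}\label{drop}
B^{4dk}\exp(\Delta_j)\le\frac{q(x_j,t)}{q(x_j,t_{j-1})}\le2^{nL}.
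\end{equation}
In particular $\Delta_j\le nL$.

\medskip\noindent\emph{Growth at a regular index.}
We claim that, for regular $j$,
\begin{equation}\label{gain}
\omega_j(1+\Delta_j)\le C\log\frac{\Phi(S_{j-2b})}{\Phi(S_{j+1})}.
\end{equation}
If the maximal number of moves was made, then $B^{4dk}\ge2^{dL}$. So
$\Delta_j\le-1$ by \eqref{drop}, and the claim is trivial.

Otherwise no move is available at the final state. Write $x=x_j$. Suppose some
$x+z\in\M(x,H)$ has $w_j(x+z)<w_j(x)/2$, and put $x'=x-z/(22d^2)$. By
Lemma~\ref{nbr}(i) and (ii), $x'\in\M(x,H)$ and $|S(x',t)|\ge2^{-d}|S(x,t)|$.
Moreover $w_j(x')\ge(1+1/(44d^2))w_j(x)$. By the choice of $\beta$ a move would
be available. Thus $w_j\ge w_j(x)/2$ on $\M(x,H)$, and the absence of moves
shows that $(x,H,t)$ is $J$-stable.

Let $\vt=2^{-bL}$ and $t^*=t_{j-1}$, so that $t\le t^*\le4^Lh$. Regularity
gives $\theta(h)\ge\theta(u_{j+1})\ge\vt$ and
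$h\le u_j\le\min(\vt^4,D^2)\le\vt^2D$. So Lemma~\ref{block} applies. With
\eqref{drop} it gives
\[
\log\frac{\Phi(S(x,h/\vt))}{\Phi(S(x,h))}
\ge c\vt^{n/d}\min\big\{2^L,\ L^{1+n/d}16^{-k}B^{4k}\exp(\Delta_j/d)\big\}
\ge c\,\omega_j(1+\Delta_j).
\]
By \eqref{nest},
$S(x_{i+1},2^{\kappa L/2}u_{i+1})\subset S(x_i,2^{(\kappa-1)L/2}u_i)$ whenever
$L_i=L$ and $\kappa\ge1$. Using this $2b$ times gives
$S(x_j,h/\vt)\subset S(x_j,2^{bL}u_j)\subset S_{j-2b}$. This proves
\eqref{gain}.

\medskip\noindent\emph{Summation.}
The sections $S_j$ are nested, so the right sides of \eqref{gain} add up to at
most $C\log(4/D)$. For each value of $L_j$, at most $4b+1$ indices violate one
of the first two conditions of regularity. At most $C\log(4/D)$ indices violate
the third, since $u_j\le2^{-j}$. As $\Delta_j\le nL_j$ and
$\sum_LL^32^{-bLn/d}<\infty$, we conclude that
\[
\sum_{j=1}^m\omega_j(1+\Delta_j)\le C\log(4/D).
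\]
The construction gives $w_j(x_{j+1})\ge a/(j+2)^2$. By (U1) and (U2),
$\Pi_j\ge cD(j+2)^{-2\beta}$ and $\Pi_0\le C$. Hence, for every $i\le m$,
\[
\sum_{j=1}^i\big(\tfrac12+\Delta_j\big)=\frac i2+\log\frac{\Pi_i}{\Pi_0}
\ge-C\log(4/D).
\]
Since $\omega_j$ is nonincreasing, summation by parts gives
$\sum_{j=1}^m\omega_j(\frac12+\Delta_j)\ge-C\log(4/D)$. Subtracting, we get
$\sum_{j=1}^m\omega_j\le C\log(4/D)$, and so
$I_\theta(u_{m+2})\le C\log(4/D)$ by \eqref{sumint}. This is the desired
estimate for $u_{m+2}<s\le u_{m+1}$. The estimate is trivial for $s>u_2$.
\end{proof}

Now let $I_\theta(0)=\infty$ and $x_*\notin K$. If the convex set
$\partial\varphi(x_*)\subset\bar\B$ had two points, it would meet $\B$.
Proposition~\ref{decay}, with $a$ small and $s\to0$, would then show that its
diameter is zero. So $\F$ is single-valued, and hence continuous, on
$\R^d\setminus K$. If Assumption \textbf{A} holds and $K\subset\X$, continuity
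at the points of $K$ follows from \cite[Theorem 2.1]{BG}. This proves the first
assertion.

For the second, one value of $a$ serves for all $x\in\mathcal C$. By
\eqref{shift}, $\F(x')\in S(x,2|x-x'|)$. It remains to apply
Proposition~\ref{decay} and to note that $I_\theta(r)\le I_\theta(2r)+1$ for
$r\le1/2$.

\subsection{Proof of the third assertion}

Now $n\ge2$ and $I_\theta(0)<\infty$. The auxiliary notation of the previous
subsections is no longer in force. We write $x=(\bar x,x_d)$, and
$\|\bar x\|$ is the maximum norm on $\R^n$. The first lemma places the median
far from the singularity that we shall build.

\begin{Lemma}\label{far}
There are $\eta,c_0\in(0,1/8)$ and $\Lambda>3$, depending only on $d$, with the
following property. Let $B$ be an open ball of radius at most $1$ centered at
$\Lambda e_d$. Suppose that $\PP$ is absolutely continuous with constant
density on $B$, that $\PP(B)\ge1-2\eta$, and that $\PP([-2,2]^d)\ge\eta/2$.
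Then
\[
K\subset B,\qquad \partial\varphi([-2,2]^d)\subset\{y_d\le-c_0\},\qquad
\partial\varphi(B)\subset\{y_d\ge-1+2c_0\}.
\]
\end{Lemma}

\begin{proof}
For small $\eta$, the hypotheses on $B$ alone imply $K\subset B$. Otherwise,
after translations and dilations, we would find laws converging weakly to the
uniform law on $\B$, each with a median outside $\B$. This contradicts
\eqref{unif}, because the limit law has $\F(x)=x/|x|$ for $|x|\ge1$.

Fix such an $\eta$. If $y\in\partial\varphi(B)$ and
$y'\in\partial\varphi([-2,2]^d)$, monotonicity gives $y_d\ge y_d'-C/\Lambda$.
Since $\PP(B)\ge3/4$, some such $y$ has $y_d\le-c$. Since
$\PP([-2,2]^d)\ge\eta/2$, some such $y'$ has $y'_d\ge-1+c$. Take $\Lambda$
large.
\end{proof}

\noindent\emph{Step 1: the domain.}
Put $h_k=2^{-k}$ for $k\in\mathbb Z$. For $k\ge4$ put
\[
\theta_k=\max\{\theta(16h_k),k^{-2}\},\qquad
\delta_k=\exp(-k/\log k),\qquad \gamma_k=\delta_k-\delta_{k+1}.
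\]
As $n/d\ge2/3$, the series $\sum(\theta_k\log(e/\theta_k))^{n/d}$ converges. So
$\theta_k$ is summable and nonincreasing, whence $\theta_k\le C/k$ and
\begin{equation}\label{summable}
\sum_k(\theta_k\log k)^{n/d}<\infty .
\end{equation}
Also $\gamma_k\sim\delta_k/\log k$, $\gamma_{k+1}/\gamma_k\to1$, and
$\gamma_j\ge c\gamma_k$ for $k\le j\le k+2\log_2k+1$.

We choose large constants $A$, $j_0$ and $k_0$, in this order, with $A$
depending only on $d$. For $j\ge j_0$ define $\rho_j$ and $R_j$ by
\[
\rho_j=Ah_j/\gamma_j,\qquad R_j^nh_j=h_{j_0}^d\,\rho_j^n .
\]
Thus $R_j$ is a constant multiple of $h_j^{1-1/n}/\gamma_j$, and
$R_j/h_j\to\infty$. Since $n\ge2$, for large $j_0$ and all $j\ge j_0$,
\[
nR_j\le\gamma_j/8,\qquad R_{j+1}\le\tfrac34R_j,\qquad
h_j\le\delta_j\le\tfrac14 .
\]
Let $v$ range over $\{\pm e_1,\dots,\pm e_n\}\subset\R^n$, and put
$\Sigma_j=\bigcup_v\{\|\bar x-\delta_jv\|<R_j\}$. Let $\Omega$ be the union of
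the following open sets.
\begin{itemize}
\item The \emph{cubes} $\{\|\bar x-v\|<h_{j_0},\ |x_d|<h_{j_0}\}$. Call their
total volume $V$.
\item The \emph{ball} $B$ of volume $V/\eta$ centered at $\Lambda e_d$.
\item The \emph{plates} $D_j=\Sigma_j\times(-h_j,h_j)$ for $j\ge j_0$. The
volume of $D_j$ is $V\rho_j^n$.
\item The \emph{slabs} $\Sigma_j\times(h_k,(1+\theta_k)h_k)$, for $k\ge k_0$
and $h_j\le\theta_kh_k$.
\item The \emph{wedge} $W$, which is the union of the congruent cones
$\{k_0\|\bar x-\lambda v\|<x_d<\Lambda\}$ over all $v$ and $0\le\lambda\le1$.
\end{itemize}
The wedge is connected and meets every component of the other pieces, so
$\Omega$ is connected. The pieces accumulate only on the $x_d$-axis, so
$|\partial\Omega|=0$. Hence $\X=\operatorname{int}\bar\Omega$ is bounded and
connected, and it differs from $\Omega$ by a null set. Its uniform law $\PP$
satisfies Assumption \textbf{A}. Moreover $0\in\partial\X$, and
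$\|\bar x\|\le2$ and $|x_d|\le\Lambda+1$ on $\Omega$.

Let $\mathcal N$ be the union of the slabs and the wedge. The first $j$ with
$h_j\le\theta_kh_k$ lies between $k$ and $k+2\log_2k+1$. By the geometric decay
of $R_j$, the slabs at level $k$ have total volume at most
$C(\theta_kh_k/\gamma_k)^n$. The part of $W$ below height $3h_k$ has volume at
most $Ch_k^n$. Therefore $|\mathcal N|\to0$ as $k_0\to\infty$, and the masses
$m_k=\PP(\mathcal N\cap\{h_k/2\le|x_d|\le3h_k\})$ satisfy
\begin{equation}\label{filler}
m_k\le C'\big[(\theta_{k-1}\log k)^n+\delta_k^n\big](h_k/\delta_k)^n,
\qquad k\ge j_0,
\end{equation}
with $C'$ independent of $k$ and $k_0$. For large $j_0$ and $k_0$, the plates
and $\mathcal N$ have total volume at most $V$. Then Lemma~\ref{far} applies,
so $K\subset\X$, and $\PP(D_j)\ge\eta\rho_j^n/2$.

\medskip\noindent\emph{Step 2: Assumption \textbf{B}.}
In this step constants may depend on $j_0$ and $k_0$. It is enough to bound
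$|\Omega\cap(x+r\B)|$ from below for $x\in\Omega$ and small $r$. By convexity,
the bound $cr^d$ holds for $x$ in $\bar W$, in the ball, in the cubes, and in
the finitely many plates and slabs with $R_j<h_j$.

Let $x$ lie in any other plate or slab, with index $j$. Then
$\dist(x,W)\le dR_j$, which settles the case $r\ge2dR_j$. If $r<2dR_j$, the
points of $\Sigma_j$ within $r/2$ of $\bar x$ have $n$-dimensional measure at
least $cr^n$. Choose $l$ with $8h_l\le r<16h_l$. Then $\theta(r)\le\theta_l$,
and $l\ge k_0$ because $r$ is small. It suffices to find, within $r/2$ of
$x_d$, an interval of length $\theta_lh_l$ whose product with $\Sigma_j$ lies
in $\Omega$. If the plate or slab containing $x$ has thickness at least
$\theta_lh_l$, it provides one. Otherwise $h_j\le\theta_lh_l$ and
$|x_d|\le h_l$, and the interval $(h_l,(1+\theta_l)h_l)$ serves.

\medskip\noindent\emph{Step 3: the plates confine the quantiles.}
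We claim that, if $k\ge j_0$ and $y\in\partial\varphi(x)$,
\begin{equation}\label{confine}
\|\bar y\|\le\frac{h_k}{\delta_k}\quad\text{and}\quad
|x_d|\le h_k\Big(2+\frac{\|\bar x\|}{\delta_k}\Big)
\qquad\Longrightarrow\qquad \|\bar x\|<\delta_k-\frac{\gamma_k}2 .
\end{equation}
Here constants depend only on $d$. The set $\partial\varphi(D_{k+1})$ has
$\U$-mass at least $\eta\rho_{k+1}^n/2$. It lies in $\{y_d\le-c_0\}$, where
$\U$ has bounded density. So there are $z\in D_{k+1}$ and
$w\in\partial\varphi(z)$ with $\|\bar w\|\ge cAh_k/\gamma_k$.

Signed permutations of the first $n$ coordinates preserve $D_{k+1}$, $\PP$ and
$\U$, and hence $\varphi$. Applying one of them to $(z,w)$, we may assume that
$\langle\bar x,\bar w\rangle\ge\|\bar x\|\,\|\bar w\|$. The $\ell^1$-norm of
$\bar z$ is at most $\delta_{k+1}+nR_{k+1}\le\delta_k-\frac78\gamma_k$.
Monotonicity now gives
\[
\big(\|\bar x\|-\delta_k+\tfrac78\gamma_k\big)\|\bar w\|
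\le\langle\bar x-\bar z,\bar w\rangle
\le\langle\bar x-\bar z,\bar y\rangle+2|x_d-z_d|
\le Ch_k\Big(1+\frac{\|\bar x\|}{\delta_k}\Big).
\]
For large $A$ it follows that
$\|\bar x\|\le\delta_k-\frac78\gamma_k+\frac1{10}\gamma_k(1+\|\bar x\|/\delta_k)$.
This gives first $\|\bar x\|\le2\delta_k$, and then \eqref{confine}.

\medskip\noindent\emph{Step 4: the jump.}
Let $g(t)=\varphi(te_d)$. Symmetry and convexity give $\varphi(x)\ge g(x_d)$.
So $s\in\partial g(t)$ implies $se_d\in\partial\varphi(te_d)$, and
$se_d\in\partial\varphi(x)$ implies $s\in\partial g(x_d)$. Recall that
$\partial\psi(\B)$ lies in the convex hull of $\bar\Omega$. Fix an integer
$k_1$ with $2h_{k_1}\ge\Lambda+1$. Then the interval $I=(-1+c_0,-1+2c_0)$ is
covered by $\partial g(0)$ and the intervals
\[
I_k^\pm=I\cap\partial g(\pm[h_k,2h_k]),\qquad k\ge k_1 .
\]
Suppose that $I_k^+$ has length $\ep>0$; the case of $I_k^-$ is the same. Put
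$r_k=h_k/\delta_k$ if $k\ge j_0$ and $r_k=h_{j_0}$ otherwise. Consider the
cylinder
\[
Z=\{y:\ \|\bar y\|\le c_1\ep r_k,\ \ y_d\text{ in the middle third of }I_k^+\},
\]
where $c_1=c_1(d)\le1/(12n)$ is so small that $Z\subset\B$.

Let $y\in Z$ and $x\in\partial\psi(y)$. Each endpoint $s$ of $I_k^+$ lies in
$\partial g(t)$ for some $t\in[h_k,2h_k]$, and monotonicity gives
$\langle\bar x,\bar y\rangle+(x_d-t)(y_d-s)\ge0$. Using both endpoints, we find
\[
\dist(x_d,[h_k,2h_k])\le r_k\|\bar x\|/4 .
\]
If $k\ge j_0$, then \eqref{confine} applies, and $x$ lies neither in a cube nor
in a plate $D_j$ with $j\le k$. For every $k$ we get $r_k\|\bar x\|\le h_k$,
so $h_k/2\le x_d\le3h_k$. This excludes the plates with $j>k$, and also the
cubes when $k<j_0$. The ball is excluded by Lemma~\ref{far}. Thus $\nabla\psi$
sends almost every point of $Z$ into
$\mathcal N\cap\{h_k/2\le|x_d|\le3h_k\}$. It follows that
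$c\ep^dr_k^n\le m_k$, that is,
\[
|I_k^\pm|\le C(m_k/r_k^n)^{1/d}.
\]
For each $k$ the right side tends to $0$ as $k_0\to\infty$. By \eqref{filler}
and \eqref{summable}, it is dominated by a summable sequence independent of
$k_0$. So for large $k_0$ the intervals $I_k^\pm$ have total length less than
$c_0$, and $\partial g(0)$ has nonempty interior.

Finally, let $s$ be an interior point of $\partial g(0)$. Any
$x\in\partial\psi(se_d)$ has $x_d=0$, and then $\bar x=0$ by \eqref{confine}
with $k\to\infty$. So $\partial\psi(se_d)=\{0\}$. Almost every $y\in\B$ is the
only value of $\F$ at the point $\nabla\psi(y)\in\Omega$. Letting such $y$ tend
to $se_d$, we obtain points of $\X$ that tend to $0$ and along which $\F$ tends
to $se_d$. As $s$ ranges over an interval, $\F|_{\X}$ has no limit at $0$.
\qed

\begin{thebibliography}{99}\small
\bibitem{AC} E. Andriyanova and S. Chen. Boundary $C^{1,\alpha}$ regularity of
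potential functions in optimal transportation with quadratic cost.
\emph{Anal. PDE} 9 (2016), 1483--1496.
\bibitem{BG} E. del Barrio and A. Gonz\'alez-Sanz. Regularity of center-outward
distribution functions in non-convex domains. arXiv:2303.16862.
\bibitem{BGH} E. del Barrio, A. Gonz\'alez-Sanz and M. Hallin. A note on the
regularity of optimal-transport-based center-outward distribution and quantile
functions. \emph{J. Multivariate Anal.} 180 (2020), 104671.
\bibitem{Ca92a} L. A. Caffarelli. The regularity of mappings with a convex
potential. \emph{J. Amer. Math. Soc.} 5 (1992), 99--104.
\bibitem{Ca92b} L. A. Caffarelli. Boundary regularity of maps with convex
potentials. \emph{Comm. Pure Appl. Math.} 45 (1992), 1141--1151.
\bibitem{Ca93} L. A. Caffarelli. A note on the degeneracy of convex solutions
to Monge Amp\`ere equation. \emph{Comm. Partial Differential Equations} 18
(1993), 1213--1217.
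\bibitem{CG} L. A. Caffarelli and C. E. Guti\'errez. Real analysis related to
the Monge--Amp\`ere equation. \emph{Trans. Amer. Math. Soc.} 348 (1996),
1075--1092.
\bibitem{CLW} S. Chen, J. Liu and X.-J. Wang. Global regularity of optimal
mappings in non-convex domains. arXiv:1901.10215.
\bibitem{CGHH} V. Chernozhukov, A. Galichon, M. Hallin and M. Henry.
Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45
(2017), 223--256.
\bibitem{Fi} A. Figalli. On the continuity of center-outward distribution and
quantile functions. \emph{Nonlinear Anal.} 177 (2018), 413--421.
\bibitem{FL} A. Figalli and G. Loeper. $C^1$ regularity of solutions of the
Monge--Amp\`ere equation for optimal transport in dimension two.
\emph{Calc. Var. Partial Differential Equations} 35 (2009), 537--550.
\bibitem{HBCM} M. Hallin, E. del Barrio, J. Cuesta-Albertos and C. Matr\'an.
Distribution and quantile functions, ranks and signs in dimension $d$: a
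measure transportation approach. \emph{Ann. Statist.} 49 (2021), 1139--1165.
\bibitem{HL} S. Hu and Y. Li. Global $W^{2,1+\epsilon}$ regularity for
potentials of optimal transport of non-convex planar domains. arXiv:2601.16707.
\bibitem{Mc} R. J. McCann. Existence and uniqueness of monotone
measure-preserving maps. \emph{Duke Math. J.} 80 (1995), 309--323.
\bibitem{MR} C. Mooney and A. Rakshit. Sobolev regularity for optimal transport
maps of non-convex planar domains. \emph{SIAM J. Math. Anal.} 56 (2024),
4742--4758.
\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory},
2nd ed. Cambridge University Press, 2014.
\bibitem{Se} J. Segers. Graphical and uniform consistency of estimated optimal
transport plans. arXiv:2208.02508.
\bibitem{WL} Q. Wang and W. Li. A singular Monge--Amp\`ere equation and the
center-outward median. arXiv:2612.45031.
\end{thebibliography}

\end{document}
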